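# Real-Time Time Scale Generation Within a Sharp Constant of the Offline Optimum for Power-Law Clock Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how closely one real-time time scale can approach the best post-processed time scale at all frequencies simultaneously. We consider the steady state of independent Gaussian clocks whose phase spectra are known sums of power laws $|\omega|^{-2\alpha}$ with $0\le\alpha\le\nu$, for any real order $\nu>1$. Clock differences are measured with white noise. We prove that one causal filter keeps the spectrum, and hence the Allan-type variance at every averaging time, within a factor $\kappa(\nu)$ of the offline optimum. This factor is independent of the number of clocks and of all noise levels, and no smaller factor is valid for the spectrum. It equals $4+2\sqrt2$ for second-order clocks and $18+12\sqrt2$ for third-order clocks. These two values are also sharp for the Allan and Hadamard variances, respectively, even among nonlinear algorithms. For standard second-order clocks, physical frequency regulation attains the bound up to an arbitrarily small loss in the factor and a latency term of unavoidable order. It also retains the long-term guarantee of explicit ensemble mean synchronization.

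## 1 Introduction

### 1.1 Background

An atomic time scale combines clocks that are stable over different averaging times. A fixed weighted mean cannot in general exploit all of them, so algorithms such as Kalman Plus Weights [3] apply dynamic corrections computed from measured clock differences.

Ishizaki, Kawaguchi, Yano and Hanado [1] treated physical steering in this setting by explicit ensemble mean (EEM) synchronization. For second-order clocks, they identified weights $q_0$ and $q_\infty$ that minimize the Allan variance of a fixed mean in the short- and long-term limits. Their Theorem 4 shows that intermittent feedback keeps the clocks within a stationary error of the $q_\infty$-mean. Between the feedback instants, the ensemble can follow the dynamics of the $q_0$-mean. Dey et al. [2] extended the framework to mixtures of second- and third-order clocks, optimizing the short- and long-term Hadamard variances separately. These optimality results compare fixed weights. They do not bound the loss at intermediate averaging times relative to arbitrary algorithms.

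Another line of work compares causal with noncausal processing. Peca, Michálek and Vacek [4] composed clocks by Wiener filtering and discussed the degradation due to causality. Comparisons of filtering and smoothing errors go back at least to [5]. Sabag and Hassibi [6] and Sabag, Lale and Hassibi [7] reduced regret and competitive-ratio problems to the Nehari problem, which yields the optimal value for each given system. The question here is how large that value can be over all clock ensembles.

### 1.2 Contributions

We extend the guarantee of [1] from the two limiting regimes to every averaging time. The benchmark is the best offline algorithm using the same measurements and the same user-specified ensemble mean. For the steady-state Gaussian model of Section 2, the results are as follows.

- For every real order $\nu>1$, one causal filter is within a factor $\kappa(\nu)$ of the benchmark at all frequencies (Theorem 1). This covers the sampled free-running models of [1] and [2], including measurement noise, and it allows flicker noise.
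- Two clocks already show that this spectral factor is sharp. For $\nu=2$ and $\nu=3$, it is sharp for the Allan and Hadamard variances, respectively, among nonlinear and time-varying algorithms (Theorem 2).
- For the model of [1], a modified collective input gives the synchronization conclusion of [1, Theorem 4] at every step. It also bounds the Allan deviation of the steered mean at every averaging time. The leading constant is arbitrarily close to the best possible one, at the cost of an explicit latency term (Theorem 3).

The reduction to a Nehari problem follows [6], [7]. The new step is Lemma 4, which uses a filter for a scalar two-source problem as a Mellin multiplier and thereby controls every ensemble. The resulting projection is akin to the reflections of Hestenes [8], and the Mellin description of the Hilbert transform behind it is classical; see [9]. For integer orders, the scalar problem is closely related to robust stabilization [10] and to Kalyabin's optimal Sobolev extensions [11]. No novelty is claimed for its evaluation.

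### 1.3 Mathematical Preliminaries

#### 1.3.1 Symbols

We write $\mathrm j$ for the imaginary unit, $\mathbf 1$ for the all-ones vector, and $D$ for the unit delay. Put $\nabla_m:=1-D^m$ and $\nabla:=\nabla_1$. Filters are written in the variable $s$ defined by
$$D=\frac{1-s}{1+s}.$$
The discrete frequency $\theta$ corresponds to $s=\mathrm j\omega$ with $\omega=\tan(\theta/2)$. Causal filters are analytic in $\operatorname{Re}s>0$. Unmarked integrals are over $\mathbb R$, and inequalities between spectra hold almost everywhere.

#### 1.3.2 Hardy Spaces

Let $H^2$ and $H^\infty$ be the Hardy spaces of the right half-plane. The Smirnov class $\mathcal N$ consists of quotients of $H^\infty$ functions by outer $H^\infty$ functions. Membership of a matrix is understood entrywise. We use the following published facts.

**(F1)** [12] The class $\mathcal N$ is an algebra containing $s^\alpha$ for all real $\alpha$. It is preserved under dividing out a zero in the open half-plane. Functions with positive real part are outer. Moreover, $\mathcal N\cap L^p=H^p$ for $p=2,\infty$.

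**(F2)** [13] Let $\Psi(\omega)$ be a bounded positive definite matrix function with $\int|\log\det\Psi|\,(1+\omega^2)^{-1}d\omega<\infty$. Then $\Psi=\Gamma^*\Gamma$ with $\Gamma\in H^\infty$ and $\Gamma^{-1}\in\mathcal N$. The factor is rational if $\Psi$ is.

**(F3)** (Nehari [14], [15]) For a row vector $\Theta\in L^\infty$,
$$\min_{Y\in H^\infty}\|\Theta-Y\|_\infty=\sup_{f\in H^2,\ \|f\|_2=1}\operatorname{dist}_{L^2}(f\Theta,H^2),$$
where $f$ is scalar. If $\Theta$ is rational, some minimizer is rational.

**(F4)** (Pick [12]) Given finitely many distinct points $\lambda_i$ in the half-plane, some $E\in H^\infty$ satisfies $E(\lambda_i)=E_i$ and $\|E\|_\infty\le\rho$ if and only if
$$\left[\frac{\rho^2-E_i\bar E_l}{\lambda_i+\bar\lambda_l}\right]_{i,l}\succeq0.$$

**(F5)** (Paley–Wiener [16]) Let $\mathcal H$ consist of the functions analytic in the strip $\frac12-\nu<\operatorname{Re}\zeta<\frac12$ whose $L^2$ norms on vertical lines are uniformly bounded. The Mellin transform $F(\zeta)=\int_0^\infty f(\omega)\omega^{\zeta-1}d\omega$ maps $L^2(\mathbb R_+,(1+\omega^{-2\nu})d\omega)$ bijectively onto $\mathcal H$, and
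$$\int_0^\infty\omega^{-2\alpha}|f|^2d\omega=\frac1{2\pi}\int\left|F(\tfrac12-\alpha+\mathrm jt)\right|^2dt,\qquad 0\le\alpha\le\nu .$$
On the edges, $F$ denotes its $L^2$ boundary value. For $\alpha=0$, the transform and the identity extend to all of $L^2(\mathbb R_+)$.

## 2 Problem Setting

### 2.1 Power-Law Ensemble Clock Model

Fix $\nu>1$, put $d:=\lceil\nu\rceil$, and let $\tau$ be the sampling interval. The free-running reading deviations $h_1,\dots,h_N$, with $N\ge2$, are independent. Each $\nabla^dh_i$ is a zero-mean stationary Gaussian sequence with spectral density $|1-D|^{2d}S_i$ with respect to $d\theta/2\pi$. The ensemble has *order $\nu$* if
$$S_i(\omega)=\sum_{\alpha}a_{i\alpha}|\omega|^{-2\alpha},\qquad a_{i\alpha}\ge0,\quad a_{i0}>0, \tag{1}$$
where $\alpha$ runs over a finite subset of $[0,\nu]$. The exponents $1/2$ and $3/2$ model flicker phase and flicker frequency noise. The measurement is
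$$y[k]=Vh[k]+w[k],$$
where $V\in\mathbb R^{(N-1)\times N}$ has kernel spanned by $\mathbf 1$. The noise $w$ is white Gaussian, independent of $h$, with covariance $R\succ0$.

A *standard clock of order $n$* is the sampled sum of $l$-fold integrals of independent white Gaussian noises with intensities $\sigma_{li}^2>0$, for $l=1,\dots,n$. These are the clocks of [1] and [2]. Their spectra are
$$S_i=\sum_{l=1}^n\sigma_{li}^2\tau^{2l-1}p_l,\qquad p_l:=\sum_{k\in\mathbb Z}(\theta+2\pi k)^{-2l}.$$
We have
$$p_1=\frac{1+\omega^{-2}}4,\qquad p_{l+1}=\frac{1}{2l(2l+1)}\frac{d^2p_l}{d\theta^2},\qquad \frac d{d\theta}=-\frac{1+\omega^{-2}}2\frac{d}{d(\omega^{-1})}.$$
By induction, $p_l$ is a polynomial of degree $l$ in $\omega^{-2}$ with nonnegative coefficients. Its constant term is its value at $\theta=\pi$, which is positive. Thus any mixture of standard clocks of orders at most $\nu$ satisfies (1) exactly.

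### 2.2 Offline and Real-Time Time Scales

Fix a real weight $q$ with $q^{\sf T}\mathbf 1=1$. An *algorithm* corrects the mean $q^{\sf T}h$ and produces a time scale $z$ such that
$$\nabla^dz[k]=q^{\sf T}\nabla^dh[k]-c[k],\qquad \sup_k\mathbb E\,c[k]^2<\infty .$$
Here $c[k]$ is any measurable function, possibly depending on $k$, of the record $\{\nabla^dy[l]\}_{l\in\mathbb Z}$. The algorithm is *real-time* if it uses only $l\le k$. This is a steady-state formulation, in which differencing removes the unknown initial offsets.

Stability at the averaging time $m\tau$ is measured by
$$\sigma^2(m;z):=\limsup_{k\to\infty}\frac{\mathbb E(\nabla_m^dz[k])^2}{\binom{2d-2}{d-1}(m\tau)^2}.$$
This is the Allan variance for $d=2$ and the Hadamard variance for $d=3$.

For a row filter $L$, the time scale $z=q^{\sf T}h-Ly$ has spectrum
$$S_L:=(q^{\sf T}-LV)S(q^{\sf T}-LV)^*+LRL^*,\qquad S:=\operatorname{diag}(S_i).$$
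Its variance is $I_m[S_L]$, where
$$I_m[S_L]:=\frac{4^d}{\pi\binom{2d-2}{d-1}(m\tau)^2}\int\frac{\sin^{2d}(m\arctan\omega)}{1+\omega^2}\,S_L\,d\omega. \tag{2}$$
Put $\Phi:=VSV^{\sf T}+R$, let $L_\star:=q^{\sf T}SV^{\sf T}\Phi^{-1}$ be the noncausal Wiener filter, and write $S_\star:=S_{L_\star}$. Completing the square gives
$$S_L=S_\star+(L-L_\star)\Phi(L-L_\star)^*. \tag{3}$$

**Lemma 1.** The ratio $S_\star/\min_iS_i$ is bounded above and away from zero. There is a constant real row $L_0$ for which $S_{L_0}/S_\star$ is bounded. Every $L$ with bounded $S_L/S_\star$ is bounded; in particular, $L_\star$ is bounded.

*Proof.* The entries of $W:=q^{\sf T}-LV$ sum to one. By the Cauchy–Schwarz inequality,
$$S_L\ge\sum_i|W_i|^2S_i\ge\Big(\sum_iS_i^{-1}\Big)^{-1}\ge\frac1N\min_iS_i. \tag{4}$$
Choose a clock $i_0$ whose largest exponent in (1) is minimal. Then $S_{i_0}/S_i$ is bounded for every $i$. Choose $L_0$ so that $q^{\sf T}-L_0V$ is the $i_0$th unit row. Then $S_{L_0}=S_{i_0}+L_0RL_0^{\sf T}$ is at most a constant times $\min_iS_i$. With (4), this proves the first two claims. If $S_L/S_\star$ is bounded, the first inequality in (4) bounds $W$. This bounds $L$ because $V$ has full row rank. ∎

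The next lemma reduces all lower bounds to linear time-invariant filters.

**Lemma 2.** For every algorithm, there is a measurable row $L$ such that $\sigma^2(m;z)\ge I_m[S_L]$ for all $m$. For a real-time algorithm, one can take $L\in\mathcal N$.

*Proof.* Let $U$ be the unitary time shift on square-integrable functions of $(\nabla^dh,w)$. Along a subsequence, $T^{-1}\sum_{k=1}^TU^{-k}c[k]$ converges weakly to some $\bar c$. Closed subspaces are weakly closed, so $\bar c[k]:=U^k\bar c$ defines an algorithm $\bar z$, which is real-time if $z$ is. Since $\nabla_m^d$ is a polynomial in $D$ times $\nabla^d$, the variable $\nabla_m^d\bar z[0]$ is the weak limit of $T^{-1}\sum_{k=1}^TU^{-k}\nabla_m^dz[k]$. Hence $\sigma^2(m;\bar z)\le\sigma^2(m;z)$.

Next, project $\bar c$ onto the closed linear span of the Gaussian variables. This projection commutes with $U$ and fixes $\nabla^dh$, so no variance increases. A Gaussian variable orthogonal to the available data is independent of them, and hence orthogonal to $\bar c$. The projection of $\bar c$ is therefore a limit of variables $(L^{(l)}\nabla^dy)[0]$, where the $L^{(l)}$ have finite impulse responses and are causal in the real-time case.

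These filters converge to some $L$ in $L^2(|1-D|^{2d}\Phi\,d\theta)$. By (3), the limiting variance is $I_m[S_L]$. In the real-time case, $\Phi\succeq R$ shows that $(1-D)^dL$ is an $L^2(d\theta)$ limit of polynomials in $D$. Thus $L\in\mathcal N$. ∎

Consequently, the least variance over all algorithms, even with a different algorithm for each $m$, is
$$\sigma_\star^2(m):=I_m[S_\star].$$

### 2.3 Problems to Discuss

For standard second-order clocks, the weights of [1] satisfy $(q_0)_i\propto\sigma_{1i}^{-2}$ and $(q_\infty)_i\propto\sigma_{2i}^{-2}$. Both means can be poor at the same averaging time $T=m\tau$. Take three clocks for which $(\sigma_{1i}^2/T,\ \sigma_{2i}^2T/3)$ equals
$$(\epsilon,1/\epsilon),\qquad(1/\epsilon,\epsilon),\qquad(1,1),\qquad 0<\epsilon\le1.$$
Each mean gives weight at least $1/3$ to one of the first two clocks, so its Allan variance is at least $1/(9\epsilon)$. Following the third clock gives a variance that stays bounded as $\epsilon\to0$. This does not show that the controller of [1] performs badly. It shows that comparison with its two reference means cannot certify intermediate-term stability.

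We therefore consider three questions.

- **Q1** Can one real-time algorithm stay within an ensemble-independent factor of $\sigma_\star^2(m)$ for all $m$?
- **Q2** What is the smallest such factor?
- **Q3** Can physical frequency regulation provide such a guarantee while keeping the clocks synchronized to the $q_\infty$-mean?

Section 3 defines the constant and constructs a causal projection. Sections 4.1–4.3 treat the three questions in order.

## 3 Analysis of Causal Filtering

### 3.1 Two-Source Problem

Combine a white source and a source with spectrum $|\omega|^{-2\nu}$ through complementary scalar filters $\Lambda$ and $1-\Lambda$. The output spectrum and its pointwise minimum are
$$S^\circ_\Lambda:=|\Lambda|^2+|\omega|^{-2\nu}|1-\Lambda|^2,\qquad S_\star^\circ:=\frac1{1+|\omega|^{2\nu}}.$$
Define
$$\kappa(\nu):=\inf_{\Lambda\in\mathcal N}\ \operatorname*{ess\,sup}_\omega\ \frac{S_\Lambda^\circ}{S_\star^\circ}. \tag{5}$$
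This number is finite. Indeed, $\Lambda=(1+s)^{1-2d}\sum_{l=0}^{d-1}\binom{2d-1}{l}s^l$ satisfies $1-\Lambda=O(s^d)$ at zero and $\Lambda=O(s^{-d})$ at infinity.

**Lemma 3.** For an integer $\nu=n$, let
$$\mathsf H:=\left[\frac1{\sin\frac{\pi(i+l+1)}{2n}}\right]_{i,l=0}^{n-1},\qquad \mathsf J:=\operatorname{diag}\big((-1)^i\big).$$
Then $\kappa(n)=1+\lambda_{\max}(\mathsf H^{-1}\mathsf J\mathsf H\mathsf J)$. In particular,
$$\kappa(2)=4+2\sqrt2,\qquad\kappa(3)=18+12\sqrt2 .$$
For $n\in\{2,3\}$, every $\Lambda\in\mathcal N$ also satisfies
$$\int(1+\omega^{2n-2})S_\Lambda^\circ\,d\omega\ge\kappa(n)\int(1+\omega^{2n-2})S_\star^\circ\,d\omega. \tag{6}$$

*Proof.* Put
$$E(s):=\frac{(1+(-s^2)^n)\Lambda(s)-1}{s^n}.$$
Completing the square gives $S_\Lambda^\circ/S_\star^\circ=1+|E|^2$. The right half-plane zeros of $1+(-s^2)^n$ are
$$\lambda_i=e^{\mathrm j\phi_i},\qquad\phi_i=\frac{(2i+1-n)\pi}{2n},\qquad i=0,\dots,n-1.$$
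By (F1), $\Lambda\mapsto E$ is a bijection from $\mathcal N$ onto the functions in $\mathcal N$ with $E(\lambda_i)=-\lambda_i^{-n}$. For these data,
$$E(\lambda_i)\overline{E(\lambda_l)}=(-1)^{i-l},\qquad \lambda_i+\bar\lambda_l=2e^{\mathrm j(\phi_i-\phi_l)/2}\sin\frac{\pi(i+l+1)}{2n}.$$
Hence the condition in (F4) is $\rho^2\mathsf H\succeq\mathsf J\mathsf H\mathsf J$. The matrix $\mathsf H$ is positive definite because it is congruent to the Gram matrix $[1/(\lambda_i+\bar\lambda_l)]$. This proves the eigenvalue formula.

For $n=2$, set $b(s):=1+s$ and $\rho:=1+\sqrt2$. For $n=3$, set $b(s):=1+\sqrt2s+s^2$ and $\rho:=3+2\sqrt2$. Define
$$E_0(s):=-\rho\,\frac{b(-s)}{b(s)}.$$
For $n=2$, we have $E_0(e^{\pm\mathrm j\pi/4})=\pm\mathrm j$. For $n=3$, we have $E_0(1)=-1$ and $E_0(e^{\pm\mathrm j\pi/3})=1$. Thus $E_0$ is an interpolant with boundary modulus $\rho$, and $\kappa(n)\le1+\rho^2$.

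Let $f:=b/\prod_i(s+\bar\lambda_i)$, so that $|f|^2=(1+\omega^{2n-2})S_\star^\circ$. The left side of (6) equals $\|f\|_2^2+\|Ef\|_2^2$. If it is finite, then $(E-E_0)f$ lies in $H^2$ and vanishes at every $\lambda_i$. By partial fractions, $E_0f$ is a combination of the reproducing kernels $1/(s+\bar\lambda_i)$. These two functions are therefore orthogonal, and
$$\|Ef\|_2\ge\|E_0f\|_2=\rho\|f\|_2 .$$
This proves (6) with the constant $1+\rho^2$. That inequality implies $\kappa(n)\ge1+\rho^2$, so equality holds. ∎

### 3.2 One Causal Projection for All Noise Exponents

The two-source problem appears a second time when causality is expressed through the Mellin transform. Let $X:=L^2(\mathbb R,(1+|\omega|^{-2\nu})d\omega)$.

**Lemma 4.** For every $K>\kappa(\nu)$, there is a linear map $P:X\to X\cap H^2$ that fixes every element of $X\cap H^2$ and satisfies
$$\int|\omega|^{-2\alpha}|Pf|^2d\omega\le K\int|\omega|^{-2\alpha}|f|^2d\omega \tag{7}$$
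for all $f\in X$ and all $\alpha\in[0,\nu]$.

*Proof.* Let $F_\pm$ be the Mellin transforms of $\omega\mapsto f(\pm\omega)$ on $\omega>0$. We first show that $f\in L^2$ belongs to $H^2$ if and only if
$$F_-(\zeta)=e^{\mathrm j\pi\zeta}F_+(\zeta) \tag{8}$$
on $\operatorname{Re}\zeta=\frac12$. For $f=1/(a+\mathrm j\omega)$ with $a>0$, the beta integral gives
$$F_\pm(\zeta)=e^{\mp\mathrm j\pi\zeta/2}\,\frac{\pi a^{\zeta-1}}{\sin\pi\zeta}.$$
These functions span a dense subspace of $H^2$, so (8) holds on $H^2$. By reflection, $F_-=e^{-\mathrm j\pi\zeta}F_+$ holds on the orthogonal complement of $H^2$. Only zero satisfies both relations, because $\sin\pi\zeta\ne0$ on this line. This proves the equivalence.

For $f\in X$, the function $e^{\zeta^2}(F_--e^{\mathrm j\pi\zeta}F_+)$ belongs to $\mathcal H$. By (F5), relation (8) holds on the line if and only if it holds throughout the strip.

Choose $\Lambda\in\mathcal N$ with $S_\Lambda^\circ\le KS_\star^\circ$. The map
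$$p(\zeta):=\exp\left(\frac{\mathrm j\pi}{\nu}\Big(\zeta-\frac{1-\nu}2\Big)\right)$$
sends the strip conformally onto the right half-plane. Moreover, $e^{\mathrm j\pi\zeta}$ is a unimodular constant times $p^\nu$. Define
$$M(\zeta):=\begin{bmatrix}1\\ e^{\mathrm j\pi\zeta}\end{bmatrix}\begin{bmatrix}\Lambda(p)& e^{-\mathrm j\pi\zeta}\big(1-\Lambda(p)\big)\end{bmatrix}.$$
As a function of $p$, this matrix lies in $\mathcal N$. Since it has rank one,
$$\|M\|^2=(1+|p|^{2\nu})\left(|\Lambda(p)|^2+|p|^{-2\nu}|1-\Lambda(p)|^2\right).$$
For imaginary $p$, this is exactly the ratio in (5). By (F1), $M$ is bounded, and the maximum principle gives $\|M\|^2\le K$ throughout the strip.

Let $Pf\in X$ be the function whose pair of Mellin transforms is $M\,[F_+\ \ F_-]^{\sf T}$. This pair satisfies (8), so $Pf\in H^2$. Every pair satisfying (8) is fixed by $M$, so $P$ fixes $X\cap H^2$. The identity in (F5) gives (7) for $0<\alpha<\nu$. The endpoints follow by dominated convergence. ∎

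The map $P$ depends only on $\nu$ and $K$. It does not involve the clocks or the measurement network.

## 4 Time Scale Generation for All Averaging Times

### 4.1 Ensemble-Independent Guarantee

**Theorem 1.** For every ensemble of order $\nu$ and every weight $q$, there is a filter $L\in H^\infty$ with real impulse response such that
$$S_L\le\kappa(\nu)\,S_\star. \tag{9}$$
Hence the real-time time scale $z=q^{\sf T}h-Ly$ satisfies
$$\sigma_\star^2(m)\le\sigma^2(m;z)\le\kappa(\nu)\,\sigma_\star^2(m),\qquad m=1,2,\dots$$
If all exponents in (1) are integers, $L$ can be chosen rational, so that it has a stable finite-dimensional realization.

*Proof.* By Lemma 1 and $\Phi\succeq R$, both $S_\star$ and $\Phi$ are bounded away from zero. Both are $O(1+|\omega|^{-2\nu})$. Thus (F2) gives
$$S_\star^{-1}=|\gamma|^2,\qquad\Phi^{-1}=\Gamma^*\Gamma,$$
with $\gamma,\Gamma\in H^\infty$ and inverses in $\mathcal N$. With $L_0$ from Lemma 1, put
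$$\Theta:=\gamma(L_\star-L_0)\Gamma^{-1}.$$
By (3), $\|\Theta\|^2=S_{L_0}/S_\star-1$, which is bounded. Also by (3),
$$L=L_0+\gamma^{-1}Y\Gamma\quad\Longrightarrow\quad S_L/S_\star=1+\|\Theta-Y\|^2. \tag{10}$$

We now bound the supremum in (F3). The space $X\cap H^2$ is dense in $H^2$, because $(s/(s+a))^df\to f$ as $a\downarrow0$ for every $f\in H^2$. Take $f\in X\cap H^2$ and $K>\kappa(\nu)$, and set
$$g:=\gamma f\in X\cap H^2,\qquad G:=P(gL_\star).$$
Here $P$ from Lemma 4 acts entrywise, and $gL_\star\in X$ because $L_\star$ is bounded. Consider the quadratic form
$$\begin{aligned}\mathcal S(g,G)&:=(gq^{\sf T}-GV)S(gq^{\sf T}-GV)^*+GRG^*\\&\phantom{:}=|g|^2S_\star+\|(G-gL_\star)\Gamma^{-1}\|^2.\end{aligned}$$
By (1), it is a finite sum of terms $|\omega|^{-2\alpha}|\varphi(g,G)|^2$, where $\alpha\in[0,\nu]$ and $\varphi$ is a linear form with constant coefficients. The map $P$ commutes with each $\varphi$, and $Pg=g$. Applying (7) to each term yields
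$$\int\mathcal S(g,G)\,d\omega\le K\int\mathcal S(g,gL_\star)\,d\omega=K\|f\|_2^2.$$
Subtracting $\int|g|^2S_\star\,d\omega=\|f\|_2^2$ gives
$$\|(G-gL_\star)\Gamma^{-1}\|_2^2\le(K-1)\|f\|_2^2.$$
In the identity
$$(G-gL_0)\Gamma^{-1}=f\Theta+(G-gL_\star)\Gamma^{-1},$$
the left side lies in $\mathcal N$ and the right side lies in $L^2$. Both therefore lie in $H^2$, and
$$\operatorname{dist}(f\Theta,H^2)^2\le(K-1)\|f\|_2^2.$$

Letting $K\downarrow\kappa(\nu)$ and applying (F3), we obtain $Y\in H^\infty$ with $\|\Theta-Y\|_\infty^2\le\kappa(\nu)-1$. The filter in (10) satisfies (9). It lies in $\mathcal N$ and is bounded by Lemma 1, so it lies in $H^\infty$. For integer exponents, $\gamma$, $\Gamma$ and $Y$ can all be chosen rational.

Finally, the spectra $S_i$ are even and $S_L$ is convex in $L$. Averaging $L(s)$ with $\overline{L(\bar s)}$ therefore preserves (9) and makes the impulse response real. The variance bounds follow from (2) and Lemma 2. ∎

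Theorem 1 answers **Q1**. For the model of [1], the Allan deviation is less than $2.62$ times the offline optimum at every averaging time. For the mixed model of [2], the factor for the Hadamard deviation is less than $5.92$. Computing the filter takes two spectral factorizations and one Nehari problem. The projection $P$ is needed only in the proof.

### 4.2 Sharpness of the Constant

Take $N=2$, $V=[1\ \ {-1}]$, $R=1$, and any fixed weight $q$. Label the clocks so that $q_1\ne0$. For $0<\epsilon\le1$, write $x:=\omega/\epsilon$. We use ensembles $\mathcal E_\epsilon$ of order $\nu$ with
$$S_1=|x|^{-2\nu}+r_1,\qquad S_2=r_2,\qquad 0\le r_i\le O(\epsilon^2)\,(1+|x|^{-2\nu}). \tag{11}$$
For noninteger $\nu$, take $r_1=r_2=\epsilon^2$. For an integer $\nu=n$, take two standard clocks of order $n$. Choose $\sigma_{n1}^2$ so that the leading term of $S_1$ is $\epsilon^{2n}\omega^{-2n}$, and set all other intensities to $\epsilon^{2n+2}$. Then (11) follows from Section 2.1.

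**Theorem 2.** Let $K<\kappa(\nu)$. For all sufficiently small $\epsilon$, the ensemble $\mathcal E_\epsilon$ has the following properties.

(a) No $L\in H^\infty$ satisfies $S_L\le KS_\star$.

(b) If $\nu\in\{2,3\}$, every real-time algorithm satisfies $\sigma^2(m;z)>K\sigma_\star^2(m)$ for some $m$.

*Proof.* Suppose that one of the claims fails along a sequence $\epsilon\to0$. Using Lemma 2 in case (b), we obtain $L_\epsilon\in\mathcal N$ such that, for every $t>0$,
$$\limsup_{\epsilon\to0}\frac{I_m[S_{L_\epsilon}]}{I_m[S_\star]}\le K,\qquad m=\lceil t/\epsilon\rceil. \tag{12}$$
Put $\Lambda_\epsilon(s):=L_\epsilon(\epsilon s)/q_1$. Since
$$S_L=|q_1-L|^2S_1+|q_2+L|^2S_2+|L|^2,$$
relation (11) gives, for $x\ne0$,
$$S_{L_\epsilon}(\epsilon x)\ge q_1^2S^\circ_{\Lambda_\epsilon}(x),\qquad S_\star(\epsilon x)\to q_1^2S_\star^\circ(x).$$
Taking $L=0$ also gives $S_\star(\epsilon x)=O(|x|^{-2\nu}+\epsilon^2)$ uniformly.

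Up to a factor independent of $x$, the kernel in (2) becomes
$$k_{\epsilon,t}(x):=\frac{\sin^{2d}(\lceil t/\epsilon\rceil\arctan\epsilon x)}{1+\epsilon^2x^2}\le\frac{\min\{1,((t+1)|x|)^{2d}\}}{1+\epsilon^2x^2}.$$
It converges locally uniformly to $\sin^{2d}(tx)$. For fixed $t$, the product $k_{\epsilon,t}(x)S_\star(\epsilon x)$ is $O((1+x^2)^{-1})$ uniformly in $\epsilon$. Dominated convergence and (12) give
$$\limsup_{\epsilon\to0}\int k_{\epsilon,t}S^\circ_{\Lambda_\epsilon}\,dx\le K\int\sin^{2d}(tx)S_\star^\circ\,dx. \tag{13}$$

We next extract a causal limit. Define
$$F_\epsilon(s):=\left(1-\Big(\frac{1-\epsilon s}{1+\epsilon s}\Big)^{\lceil1/\epsilon\rceil}\right)^d\frac{1-\Lambda_\epsilon(s)}{(1+s)^{d+1}}\in\mathcal N.$$
On the boundary, $|F_\epsilon|^2\le4^dk_{\epsilon,1}S^\circ_{\Lambda_\epsilon}$. By (13) and (F1), a subsequence converges weakly in $H^2$ to some $F$. Since $1-e^{-2s}$ is outer,
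$$\Lambda:=1-\frac{(1+s)^{d+1}F}{(1-e^{-2s})^d}$$
belongs to $\mathcal N$. On each compact set $\Omega\subset\mathbb R\setminus\pi\mathbb Z$, the first factor of $F_\epsilon$ converges uniformly to the nonvanishing function $(1-e^{-2\mathrm jx})^d$. Hence $\Lambda_\epsilon\to\Lambda$ weakly in $L^2(\Omega)$.

If (a) fails, weak lower semicontinuity gives $\int_\Omega S_\Lambda^\circ\le K\int_\Omega S_\star^\circ$ for all such $\Omega$. Thus $S_\Lambda^\circ\le KS_\star^\circ$, contradicting (5).

For $\nu=n\in\{2,3\}$, we derive a contradiction from (12) alone. Applying lower semicontinuity to (13) and enlarging $\Omega$, we obtain
$$\int\sin^{2n}(tx)S_\Lambda^\circ\,dx\le K\int\sin^{2n}(tx)S_\star^\circ\,dx,\qquad t>0. \tag{14}$$
As in the wavelet decomposition of a variance [17], we combine these inequalities over the averaging time. First, average (14) over $t\in[0,T]$ and let $T\to\infty$. The averaged kernel tends to the same positive constant for every $x\neq0$. Fatou's lemma on the left and dominated convergence on the right give
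$$\int S_\Lambda^\circ\,dx\le K\int S_\star^\circ\,dx.$$
Second, $\int_0^\infty\sin^{2n}(tx)\,t^{1-2n}dt$ is a finite positive multiple of $x^{2n-2}$. Tonelli's theorem applied to (14) gives
$$\int x^{2n-2}S_\Lambda^\circ\,dx\le K\int x^{2n-2}S_\star^\circ\,dx.$$
The sum of these two inequalities contradicts (6). ∎

Theorem 2 answers **Q2** for orders two and three, and it answers the spectral version for every order. Adding clocks or intermediate noise types never makes the worst-case factor larger than in the two-source problem.

### 4.3 Realization by Physical Frequency Regulation

#### 4.3.1 Steered Clocks and Latency

Consider standard second-order clocks, with $\nu=2$, steered as in [1]:
$$x[k+1]=(A\otimes I_N)x[k]+(B\otimes I_N)u[k]+v[k],$$
$$h^u=(C\otimes I_N)x,\qquad y^u=Vh^u+w,$$
$$A=\begin{bmatrix}1&\tau\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}\tau\\1\end{bmatrix},\qquad C=[1\ \ 0].$$
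Here $x[k]$ stacks the phases and frequencies, and $v$ is the white process noise obtained by sampling. Direct calculation gives
$$\nabla^2h^u[k]=\nabla^2h[k]+\tau u[k-1],$$
so a controller can recover the free-running record $\nabla^2y$. A *steering law* chooses $u[k]$, with bounded second moments, as a function of $\{\nabla^2y[l]\}_{l\le k}$. Put
$$\sigma_q^2:=\sigma^2(1;q^{\sf T}h)=\sum_iq_i^2\left(\frac{\sigma_{1i}^2}\tau+\frac{\tau\sigma_{2i}^2}3\right).$$
Every steering law satisfies
$$\sigma(m;q^{\sf T}h^u)\ge\max\left\{\sigma_\star(m),\ \frac{\sigma_q}{\sqrt2\,m}\right\}. \tag{15}$$
The first bound holds because $q^{\sf T}h^u$ is the output of an algorithm. For the second, $\nabla_m^2q^{\sf T}h^u[k]$ contains the term $(C\otimes q^{\sf T})v[k-1]$. This term has variance $\tau^2\sigma_q^2$ and is independent of the remaining terms.

#### 4.3.2 Modified EEM Synchronization Algorithm

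We keep the estimator and the synchronization input of [1]. Let $A_o,B_o,C_o$ be the Kronecker products of $A,B,C$ with $I_{N-1}$. Define $V^+$ and the row $\ell$ by
$$VV^+=I,\qquad q^{\sf T}V^+=0,\qquad\ell V=q^{\sf T}-q_\infty^{\sf T}.$$
Put $\xi_o:=(I_2\otimes V)x$ and $\xi_{\bar o}:=(I_2\otimes q^{\sf T})x$. Let $H_o$ be the stationary Kalman gain for $\xi_o$, so that $A_o(I-H_oC_o)$ is Schur stable. Set $H_{\bar o}:=(I_2\otimes\ell)H_o$, as in [1, Section 4.3.2]. Choose $F_o$ so that $A_o-B_oF_o$ is Schur stable. The controller is
$$\begin{aligned}
\eta[k]&=y^u[k]-C_o\hat\xi_o[k],\\
\hat\xi_o[k+1]&=A_o(\hat\xi_o[k]+H_o\eta[k])+B_ou_o[k],\\
\hat\xi_{\bar o}[k+1]&=A(\hat\xi_{\bar o}[k]+H_{\bar o}\eta[k])+Bu_{\bar o}[k],\\
u_o[k]&=-F_o\hat\xi_o[k],\\
\tau u_{\bar o}[k]&=-CA(\hat\xi_{\bar o}[k]+H_{\bar o}\eta[k])+(Q\eta)[k],\\
u[k]&=V^+u_o[k]+\mathbf 1u_{\bar o}[k].
\end{aligned} \tag{16}$$
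Only the collective input $u_{\bar o}$ differs from [1]. It acts at every step and uses the current measurement. The filter $Q$ enters as in the Youla parametrization [15].

**Theorem 3.** Consider any ensemble of standard second-order clocks and any weight $q$. For every $K>4+2\sqrt2$ and $\beta\ge1$, there is a real rational $Q\in H^\infty$ such that (16), in steady state, is a steering law with the following properties.

(a) For a solution $r$ of the free-running dynamics
$$r[k+1]=Ar[k]+(I_2\otimes q_\infty^{\sf T})v[k],$$
the error $\delta:=x-(I_2\otimes\mathbf 1)r$ is a zero-mean stationary Gaussian process. So are the input and the controller states.

(b) For every $m\ge1$,
$$\sigma(m;q^{\sf T}h^u)\le\Big(1+\frac2\beta\Big)\sqrt K\,\sigma_\star(m)+\frac{2(\beta+1)}m\,\sigma_q. \tag{17}$$

Conversely, no bound $\sqrt{K'}\sigma_\star(m)+K''\sigma_q/m$ for all $m$, with constants $K'<4+2\sqrt2$ and $K''$, is achievable for all such ensembles.

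*Proof.* We first adjust the rational filter $L$ of Theorem 1 near zero frequency. For $a>0$, put
$$\psi:=\frac{s^2}{(s+a)^2},\qquad L_1:=\ell+\psi(L-\ell).$$
By (3), the quantity $\varrho(L):=(S_L/S_\star-1)^{1/2}$ is a norm of $L-L_\star$ at each frequency. Since $|\psi|\le1$,
$$\varrho(L_1)\le\sqrt{\kappa(2)-1}+|1-\psi|\,\varrho(\ell).$$
We have $S_\ell=\sum_i(q_\infty)_i^2S_i+\ell R\ell^{\sf T}$, and $S_i\sim\sigma_{2i}^2\tau^3/(16\omega^4)$ as $\omega\to0$. By (4), $\varrho(\ell)$ is therefore bounded and tends to zero as $\omega\to0$. Furthermore, $|1-\psi|\le2$, and $1-\psi\to0$ uniformly away from $\omega=0$ as $a\downarrow0$. Thus $S_{L_1}\le KS_\star$ for small $a$.

We next make the filter strictly causal. Put
$$\chi:=D\,\frac{1+(\beta+2)s}{1+\beta s},\qquad L_2:=\chi L_1.$$
Then $\|\chi\|_\infty\le1+2/\beta$, and
$$1-\chi=(1-D)^2\,\frac{(\beta+1)(1+s)}{2(1+\beta s)}.$$
The last fraction has modulus at most $(\beta+1)/2$. The time scales $z_i:=q^{\sf T}h-L_iy$ satisfy
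$$z_2=\chi z_1+(1-\chi)q^{\sf T}h.$$
Since $|1-D^m|^2\le4$ and $\mathbb E(\nabla^2q^{\sf T}h[k])^2=2\tau^2\sigma_q^2$, the triangle inequality bounds $\sigma(m;z_2)$ by the right side of (17). Also,
$$L_2-\ell=\chi\psi(L-\ell)-(1-\chi)\ell=(1-D)^2Z$$
for a real rational $Z\in H^\infty$. At $D=0$, we have $Z=-\ell$.

It remains to realize $z_2$. The error $e_o:=\xi_o-\hat\xi_o$ obeys the stable recursion
$$e_o[k+1]=A_o(I-H_oC_o)e_o[k]+(I_2\otimes V)v[k]-A_oH_ow[k].$$
Thus $e_o$, $\eta=C_oe_o+w$, $\hat\xi_o$ and $\xi_o$ are jointly stationary in steady state. Taking second differences in $y^u=C_o\hat\xi_o+\eta$ and using $(A-I)^2=0$ gives
$$\nabla^2y=\Xi\eta,\qquad\Xi:=(1-D)^2I+C_o(DA_o-D^2I)H_o.$$
The determinant lemma gives $\det\Xi=\det(I-DA_o(I-H_oC_o))$, which has no zero in $|D|\le1$. Hence $\eta$ is a stable causal function of $\nabla^2y$. Since $\Xi=I$ at $D=0$, the filter
$$Q:=-D^{-1}(\ell+Z\Xi)$$
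is causal and stable.

The closed-loop matrix $A-BCA/\tau$ of $\hat\xi_{\bar o}$ is nilpotent. Therefore $\hat\xi_{\bar o}$ and $u$ are stable causal functions of $\eta$, and (16) is a steering law. Define
$$r:=\xi_{\bar o}-\hat\xi_{\bar o}-(I_2\otimes\ell)e_o.$$
Because $AH_{\bar o}=(I_2\otimes\ell)A_oH_o$, the innovation terms cancel in the recursion for $r$. The inputs cancel as well, leaving the dynamics in (a). The identity
$$\delta=(I_2\otimes V^+)\xi_o+(I_2\otimes\mathbf 1)\big(\hat\xi_{\bar o}+(I_2\otimes\ell)e_o\big)$$
now proves (a).

Since $CB=\tau$, we have $C\hat\xi_{\bar o}=DQ\eta$. Consequently,
$$q^{\sf T}h^u=Cr+DQ\eta+\ell(\eta-w)=Cr-\ell w-Z\nabla^2y,$$
whereas
$$z_2=q_\infty^{\sf T}h-\ell w-Z\nabla^2y.$$
As $\nabla^2Cr=\nabla^2q_\infty^{\sf T}h$, these two sequences have the same second differences. This proves (b).

For the converse, use $\mathcal E_\epsilon$ with $\nu=2$, for which $\sigma_q=O(\epsilon^2)$. For fixed $t>0$ and $m=\lceil t/\epsilon\rceil$, the dominated convergence used for (13) shows that $m^2\sigma_\star^2(m)/\epsilon$ has a positive limit. Hence $\sigma_q/m=o(\sigma_\star(m))$. By Lemma 2, the supposed bound would give (12) with $K'<\kappa(2)$. The proof of Theorem 2 excludes this. ∎

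Theorem 3 answers **Q3**. Part (a) is the synchronization conclusion of [1, Theorem 4], and part (b) adds a guarantee at every averaging time.

The latency term can also be absorbed into a single factor. Take $\beta=1$ and $K=7$, so that (15) and (17) give the factor $3\sqrt7+4\sqrt2<14$. One controller then stays within 14 times the Allan deviation of every steering law at every averaging time, including a law designed for that averaging time alone. This last constant is not claimed to be sharp.

## 5 Concluding Remarks

For independent power-law clocks with white measurement noise, the worst spectral loss caused by real-time operation equals the value $\kappa(\nu)$ of a scalar two-source problem. For standard second-order clocks, changing the collective input of EEM synchronization brings this guarantee to physically steered oscillators, up to the losses in (17).

The results assume Gaussian noise, known spectra, steady state, and a weight $q$ shared with the benchmark. For noninteger $\nu$, the constant is characterized by (5) but is not evaluated in closed form. Sharpness for the variance is proved only for orders two and three, and physical realization only for standard second-order clocks. Extending these two statements to other orders is left open.
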